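# An Axiomatic Characterization of the Social Entropy Process and of α-Divergence Merging Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study operators that merge the knowledge of equally weighted experts over finite probability spaces. The knowledge of each expert and the result are compact convex sets of positive probability functions. We prove that seven principles (symmetry, agreement, disagreement, continuity, disjunction, locality and refinement) hold exactly when the operator minimizes a sum of α-divergences, for one fixed real α. No divergence, ordering or pooling formula is assumed. We also classify the single-valued operators that satisfy these principles whenever some expert is precise and that satisfy a chairman principle. Among these, Wilmers' social entropy process is the only one that preserves the independence of two events on four atoms when all experts are precise, and the only one that extends maximum entropy inference. The main step shows that convexity of the merged set forces the pooling operator and the projections to come from the same divergence.

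**Keywords:** probabilistic merging; social entropy process; maximum entropy; α-divergence; pooling operator; multi-expert reasoning

## 1. Background

### 1.1. Introduction

Paris and Vencovská [1] showed that a short list of principles forces a single expert with linear constraints on her probabilities to choose the most entropic solution. For several experts, whose constraints may be jointly inconsistent, Wilmers [2,3] proposed the social entropy process **SEP**. It first minimizes a sum of Kullback–Leibler divergences to the experts' sets and then takes the most entropic minimizer.

Is **SEP** also forced by principles? Adamčík and Wilmers [4] judged its known properties almost certainly insufficient to determine it, and Adamčík [5, Section 4.1] records a complete justification as an open problem. The latter paper also constructs many competitors, including a conjugated process **coSEP**. They arise from the fixed points of a procedure that projects a probability function into every expert's set and pools the projections.

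We solve this characterization problem by deriving the fixed-point structure from principles. We show in turn that:

- precise opinions must be pooled by a normalized power mean;
- every set must act through one of its points, which plays the role of a projection;
- the fixed points form convex sets only if this projection minimizes the α-divergence belonging to that power mean.

One real parameter remains, and a weak independence principle determines it. Our list of principles is not the one in [2,3]. In particular, we use disjunction and refinement principles, and we take the conclusion of Wilmers' chairman theorem as an axiom for single-valued operators.

The closest earlier characterizations concern one half of the problem. Csiszár [6] characterized projections into a single set, while pooling operators have been axiomatized for precise opinions [7,8]. Amari [9] showed that power means minimize sums of α-divergences. The operators in [5,10,11] start from a chosen divergence. To our knowledge, no axiomatic characterization of **SEP**, **coSEP** or the set-valued operators behind them has been given.

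### 1.2. Principles

Let $\mathbb D^J$ be the set of strictly positive probability functions on $J\ge2$ atoms, and let $t\in\mathbb D^J$ be the uniform one. A *knowledge base* is a nonempty compact convex subset of $\mathbb D^J$. A *college* is a finite nonempty list $E=(W_1,\dots,W_n)$ of knowledge bases in the same $\mathbb D^J$. We write $(E,E')$ for concatenation, $E^N$ for $N$-fold repetition, and $w$ for $\{w\}$.

An expert is *precise* if her knowledge base is a singleton. A college is *precise* if all its experts are, and *anchored* if at least one is.

A *merging operator* $\Delta$ assigns to every college, for all $n$ and $J$, a knowledge base in the same $\mathbb D^J$. As in [5,10], convexity of the result is part of the definition. We consider the following principles.

**(SYM) Symmetry.** $\Delta$ ignores the order of the experts and commutes with permutations of the atoms.

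**(AP) Agreement.** If $\Delta(E)\cap\Delta(E')\ne\emptyset$, then $\Delta(E,E')=\Delta(E)\cap\Delta(E')$.

**(DP) Disagreement.** If $\Delta(E)\cap\Delta(E')=\emptyset$, then $\Delta(E,E')\cap\Delta(E)=\emptyset$.

**(CON) Continuity.** If colleges $E_k$ converge to a college $E$, member by member in the Hausdorff metric, and points $v^{[k]}\in\Delta(E_k)$ converge to $v\in\mathbb R^J$, then $v\in\Delta(E)$.

**(OR) Disjunction.** If $U$, $V$ and $U\cup V$ are knowledge bases, then $\Delta(U\cup V,E)\subseteq\Delta(U,E)\cup\Delta(V,E)$.

**(LP) Locality.** Let $A$ be a nonempty proper set of atoms. Suppose that $W_i=U_i\times V_i$ and $W_i'=U_i\times V_i'$ for all $i$, where the first factor carries the coordinates in $A$. Then $\Delta(W_1,\dots,W_n)$ and $\Delta(W_1',\dots,W_n')$ give the same set when conditioned on $A$.

**(RP) Refinement.** If $\sigma(w)=(\lambda w_1,(1-\lambda)w_1,w_2,\dots,w_J)$ with $0<\lambda<1$, then $\Delta(\sigma W_1,\dots,\sigma W_n)=\sigma\Delta(W_1,\dots,W_n)$.

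Principles (AP) and (DP) are from [10], where they were adapted from Konieczny and Pino Pérez [12]. Principles (SYM) and (LP) follow Wilmers [2,3]. Principle (OR), an analogue of the Or rule of [13], says that a conclusion reached in each of two cases survives when an expert does not know which case holds. Principle (RP) is Chentsov's invariance [14]: splitting an atom in a ratio known to everybody changes nothing else.

We call $\Delta$ *regular* if these seven principles hold whenever all colleges to which $\Delta$ is applied in them are anchored. Some restriction is necessary for single-valued operators, since Theorem 2 shows that none satisfies all seven in full. For such operators we add the following.

**(SP) Singleton Principle.** $\Delta(E)$ is always a singleton.

**(CHP) Chairman Principle.** $\Delta(E^N,t)\to\Delta(E)$ as $N\to\infty$.

Thus one extra member with the uniform opinion has vanishing influence on a growing college.

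### 1.3. Power Operators

For $p\in\mathbb R$, put $\varphi_p(x)=(x^p-1)/p$, with $\varphi_0=\log$. The power mean of a positive tuple $r$ is $M_p(r)=\varphi_p^{-1}\big(\frac1n\sum_i\varphi_p(r_i)\big)$.

The $j$-th *column* of a precise college $(w^{(1)},\dots,w^{(n)})$ is $c_j=(w_j^{(1)},\dots,w_j^{(n)})$. Let $\mathbf{Pool}_p$ assign to this college the probability function proportional to $(M_p(c_j))_j$. By homogeneity,

$$v=\mathbf{Pool}_p(w^{(1)},\dots,w^{(n)})\iff\sum_i\varphi_p(w^{(i)}_j/v_j)\text{ does not depend on }j.\tag{1}$$

In particular, $\mathbf{Pool}_0$ is the logarithmic pool **LogOp** and $\mathbf{Pool}_1$ is the linear pool **LinOp**. We parametrize the α-divergences by

$$D_p(w\|v)=\sum_jv_jf_p(w_j/v_j),\qquad f_p(x)=\int_1^x\varphi_{p-1}(y)\,dy.$$

They are jointly convex and strictly convex in each argument. Their partial derivatives in $w_j$ and $v_j$ are $\varphi_{p-1}(w_j/v_j)$ and $-\varphi_p(w_j/v_j)$, respectively. The minimizer $w=\pi^p_W(v)$ of $D_p(\cdot\|v)$ over $W$ is the point of $W$ characterized by

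$$\sum_j(u_j-w_j)\,\varphi_{p-1}(w_j/v_j)\ge0\quad\text{for all }u\in W.\tag{2}$$

Let $\Theta_p(E)$ be the set of minimizers of

$$L_E(v)=\sum_i\min_{w\in W_i}D_p(w\|v),$$

and let $\mathbf S_p(E)$ be the minimizer of $D_p(t\|\cdot)$ over $\Theta_p(E)$.

We have $D_0(w\|v)=\mathrm{KL}(v\|w)$ and $D_1(w\|v)=\mathrm{KL}(w\|v)$. Hence $\Theta_0$ and $\Theta_1$ are the social and the linear entropy operators of [10], while $\mathbf S_0=\mathbf{SEP}$ and $\mathbf S_1=\mathbf{coSEP}$.

The following lemma is the easy direction of our results. Its fixed-point and chairman parts adapt arguments from [2,5,15].

**Lemma 1.** *$\Theta_p$ is a merging operator satisfying the seven principles, and*

$$v\in\Theta_p(E)\iff v=\mathbf{Pool}_p\big(\pi^p_{W_1}(v),\dots,\pi^p_{W_n}(v)\big).\tag{3}$$

*The operator $\mathbf S_p$ is regular and satisfies (SP) and (CHP).*

**Proof.** Consider the minimization of $\sum_iD_p(w^{(i)}\|v)$ over $v\in\mathbb D^J$ and $w^{(i)}\in W_i$. By (1), the best $v$ for given $w^{(i)}$ is their pool. Substituting it leaves a continuous function on the compact set $\prod_iW_i$, whose minimizers we call optimal tuples. Hence $\Theta_p(E)$ is nonempty and compact, and it is convex by joint convexity. The first-order conditions (1) and (2) are necessary and sufficient, which gives (3).

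(SYM) is clear, and (AP) follows from $L_{(E,E')}=L_E+L_{E'}$. By (1) and (3), a common point of $\Theta_p(E)$ and $\Theta_p(E,E')$ lies in $\Theta_p(E')$, which gives (DP). Limits of optimal tuples are optimal, which gives (CON). An optimal tuple for $(U\cup V,E)$ is optimal for $(U,E)$ or for $(V,E)$, which gives (OR). Splitting an atom commutes with $\mathbf{Pool}_p$ and preserves $D_p$, which gives (RP).

The function on $\prod_iW_i$ equals

$$\frac{n}{p-1}\,\varphi_p\Big(\sum_jM_p(c_j)\Big)\quad(p\ne1),\qquad \sum_j\sum_iw^{(i)}_j\log\frac{w_j^{(i)}}{M_1(c_j)}\quad(p=1).$$

In both cases, optimal tuples optimize a sum of functions of single columns. In the situation of (LP), the columns in $A$ are therefore optimized separately, and they determine the conditional on $A$.

If $E$ is anchored, then $L_E$ is strictly convex, so $\mathbf S_p(E)=\Theta_p(E)$. Thus $\mathbf S_p$ is regular. Finally, let $s=\mathbf S_p(E)$ and $v^{[N]}=\mathbf S_p(E^N,t)$. Then

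$$N\big(L_E(v^{[N]})-L_E(s)\big)+D_p(t\|v^{[N]})\le D_p(t\|s).$$

Being pools of points from fixed compact sets, the $v^{[N]}$ stay in a compact subset of $\mathbb D^J$. Every limit point minimizes $L_E$ and has $D_p(t\|\cdot)\le D_p(t\|s)$, so it equals $s$. □

## 2. Pooling and Projections Recovered

Throughout this section and Section 3.1, $\Delta$ is a regular merging operator. Principles (AP) and (DP) give the following rule for anchored $E$ and $E'$:

$$\text{a point lying in two of }\Delta(E),\ \Delta(E'),\ \Delta(E,E')\text{ lies in the third.}\tag{4}$$

By (SYM) and (RP), we may split any atom into finitely many parts in any fixed proportions. In particular, (LP) remains valid when the two colleges have different numbers of atoms outside $A$.

### 2.1. Pooling

**Lemma 2.** *If $E$ is precise, then $\Delta(E)$ is a single point, proportional to $(m(c_j))_j$. Here $m$ is a fixed positive function on finite tuples of positive numbers. It is symmetric, continuous, homogeneous of degree one and unchanged by repeating a tuple, and $m(1,\dots,1)=1$.*

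**Proof.** For $J\ge3$ and $j\neq k$, (LP) shows that the set of ratios $\{v_j/v_k:v\in\Delta(E)\}$ depends only on the columns $c_j,c_k$. Denote it by $R(c_j,c_k)$. Splitting atoms gives, for $0<\lambda<1$,

$$R(\lambda c,c')=\lambda R(c,c'),\qquad R(c,\lambda c')=\lambda^{-1}R(c,c'),\qquad R(c,c)=\{1\}.$$

These rules extend $R$ to all pairs of positive columns of equal length. By splitting, the extension also gives the ratios for $J=2$. Since $\Delta(E^N)=\Delta(E)$, repeating both columns does not change $R$.

Fix $v\in\Delta(E)$. On $J^2$ atoms, form the colleges $E\otimes v$ and $v\otimes E$ by replacing each member $w$ with $w\otimes v$ and $v\otimes w$, respectively. By (RP), their merged sets are $\Delta(E)\otimes v$ and $v\otimes\Delta(E)$, which meet only in $v\otimes v$. By (AP), the merged set of their concatenation is a singleton.

The column of this concatenation at the atom $(j,j)$ is $v_j\cdot(c_j,c_j)$. Therefore $R((c_j,c_j),(c_k,c_k))=R(c_j,c_k)$ is a singleton for all $j\ne k$, and so is $\Delta(E)$.

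Placing three small columns in one college gives $R(c,c'')=R(c,c')R(c',c'')$. Put $m(c)=R(c,(1,\dots,1))$. The stated properties follow from the above, (SYM) and (CON). □

We shall use a symmetrization in the spirit of Young [16]. Take positive $n$-tuples $r^1,\dots,r^L$ and positive weights $\omega_l$ with

$$\sum_l\omega_l=1,\qquad\sum_l\omega_lM_1(r^l)=1.\tag{5}$$

Let $K$ be a multiple of $n$. On the atoms $(l,k)$, $1\le k\le K$, define

$$v_{lk}=\omega_l/K,\qquad w^{(i)}_{lk}=\omega_l\,r^l_{i+k}/K,$$

reading $i+k$ modulo $n$. By (5), these are probability functions. We call $(w^{(1)},\dots,w^{(n)})$ a *cyclic college*. It merges to $v$ exactly when all $m(r^l)$ are equal.

**Lemma 3.** *There is $p\in\mathbb R$ such that $m=M_p$.*

**Proof.** Assume that $m\ne M_1$, and fix a tuple $e$ with $m(e)=1\ne M_1(e)$. Let $I$ be the open interval with endpoints $1$ and $1/M_1(e)$. For $z\in I$, the tuples $(z,\dots,z)$ and $ze$ both have $m$-value $z$, and their arithmetic means lie on opposite sides of $1$. Write $x\circ y=m(x,y)$.

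*Step 1.* We prove two claims about tuples $r,s$.

(a) $m(r,s)=m(r)$ if and only if $m(s)=m(r)$.

(b) There is $\tau>1$ such that $m(r,s)=m(r)\circ m(s)$ whenever $r,s$ have equal length and $1/\tau<m(r)/m(s)<\tau$.

Repeating both tuples equally often, we may assume that their lengths are multiples of the length of $e$. Let $z,z'\in I$. To the pair $(r,s)$ add the four pairs $(zu,z'u')$ of the same lengths, where each of $u,u'$ either consists of ones or is a repetition of $e$.

The four pairs of arithmetic means span a rectangle with $(1,1)$ in its interior. Giving $(r,s)$ a small weight, we can therefore satisfy (5) for the first and the second components with the same positive weights. With a common $K$, we obtain two cyclic colleges with the same $v$. By (4), if $m$ is constant on two of the following three families, it is constant on the third: the first components, the second components, and the concatenations.

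If $m(r)=z$ and $m(s)=z'$, it follows that $m(r,s)=m(z,\dots,z,z',\dots,z')$. This is $z$ when $z=z'$, and it is $z\circ z'$ when the lengths agree. If instead $m(r)=m(r,s)=z$, take $z'=z$. The four added concatenations have value $z$ by the case just treated, so $m(s)=z$. Homogeneity now gives (a) and (b).

*Step 2. If $x<y$, then $x<x\circ y<y$.* By (a), $x\circ y\notin\{x,y\}$. By continuity, $x\circ y$ is always below, always between or always above two distinct arguments. Take $x>1$ close to $1$ and put $y=1\circ x$. Then (a) and (b) give

$$y=m(1,x,y,y)=(1\circ y)\circ(x\circ y).$$

In the first case the right-hand side would be smaller than $y$, and in the third it would be larger. This proves the claim. Consequently, the iterates of $x\mapsto x\circ y$ converge monotonically to $y$.

*Step 3. Claim (b) holds for every $\tau$.* It suffices to show that any valid $\tau$ can be increased. By Step 2 and continuity, there is $\tau'>\tau$ such that $1\circ x<\tau$ and $x/(1\circ x)<\tau$ for $1\le x<\tau'$.

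Let $r,s$ have equal length and values $z\le z'<\tau'z$, and put $y=z\circ z'$. Double the length of each tuple $k$ times by appending copies of $y$, obtaining $r^{[k]}$ and $s^{[k]}$. By (b), their values $z_k,z_k'$ are the $k$-th iterates of $z,z'$ under $x\mapsto x\circ y$. For large $k$, (b) also gives $m(r^{[k]},s^{[k]})=z_k\circ z_k'$.

This number depends only on $z,z'$ and $k$. For the one-term tuples $(z)$ and $(z')$ it equals $y$, by (a). Hence it always equals $y$, and removing the appended terms by (a) gives $m(r,s)=y$.

*Step 4.* On tuples whose length is a power of two, $m$ is now an iterated $\circ$-product, with the entries paired in any order. In particular, $\circ$ is bisymmetric:

$$(x\circ y)\circ(x'\circ y')=(x\circ x')\circ(y\circ y').$$

Suppose that $x\circ b=x\circ b'$. The value of the tuple $q=(x,u,\dots,u)$ of length $2^k$ tends to $u$ as $k\to\infty$. By the intermediate value theorem, $m(q)=b$ for some $k\ge1$ and some $u$. Pairing $x$ with $b'$ in a tuple of length $2^{k+1}$, we get

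$$m(q,b',b,\dots,b)=m(q,b,b,\dots,b)=b.$$

Two applications of (a) give $b'=b$. With Step 2, this shows that $\circ$ is strictly increasing in each argument.

By Aczél's theorem [17], a continuous, strictly increasing, symmetric, idempotent and bisymmetric operation on an interval has the form $g^{-1}\big((g(x)+g(y))/2\big)$, with $g$ continuous and strictly monotone. The homogeneous means of this form on $(0,\infty)$ are the power means [18, Theorem 84]. So $m=M_p$ on lengths that are powers of two.

For any other $r$, append copies of $y=m(r)$ to reach such a length. By (a), $M_p(r,y,\dots,y)=y$, and hence $M_p(r)=y$. □

### 2.2. Projections

Fix this $p$, and write $\varphi=\varphi_p$ and $\mathbf{Pool}=\mathbf{Pool}_p$.

For all $w,v\in\mathbb D^J$ there is a precise college $C(w,v)$ with $\mathbf{Pool}(w,C(w,v))=v$. Indeed, by (1) we may take $N$ copies of $q$, where

$$q_j=v_j\,\varphi^{-1}\big(\kappa-\varphi(w_j/v_j)/N\big).$$

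For large $N$, a unique $\kappa$ near $0$ gives $\sum_jq_j=1$. On a compact set of pairs $(w,v)$, one $N$ suffices and $C(w,v)$ is continuous.

Call $W$ and $W'$ *interchangeable at $v$* if $v\in\Delta(W,C)\cap\Delta(W',C)$ for some anchored $C$. In that case, for every anchored $C'$,

$$v\in\Delta(W,C')\iff v\in\Delta(W',C').\tag{6}$$

Indeed, by (4) and (SYM), both sides are equivalent to $v\in\Delta(W,W',C,C')$.

**Lemma 4.** *For all $W$ and $v$, exactly one point $\pi_W(v)\in W$ is interchangeable with $W$ at $v$. Moreover:*

1. *For anchored $E$, we have $v\in\Delta(E)$ if and only if $v=\mathbf{Pool}(\pi_{W_1}(v),\dots,\pi_{W_n}(v))$.*
2. *$\pi_W(v)$ is continuous in $(W,v)$ and commutes with permuting and splitting atoms.*
3. *If $\pi_W(v)\in W'\subseteq W$, then $\pi_{W'}(v)=\pi_W(v)$.*
4. *If $v,v'$ agree on $A$, then $\pi_{U\times\{y\}}(v)$ and $\pi_{U\times\{y'\}}(v')$ agree on $A$. The numbers of atoms outside $A$ may differ.*

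Part 3 is the obstinacy principle of [1], and we refer to it by that name.

**Proof.** We first observe:

$$\text{if $C$ is precise and }u\in\Delta(W,C),\text{ then }u=\mathbf{Pool}(w,C)\text{ for exactly one }w\in W.\tag{7}$$

To find $w$, bisect $W$ repeatedly by hyperplanes so that the diameters tend to zero. By (OR), we can always keep a piece whose merged set with $C$ contains $u$. Then apply (CON). If $\mathbf{Pool}(w,C)=\mathbf{Pool}(w',C)=u$, then $\varphi(w_j/u_j)-\varphi(w_j'/u_j)$ is constant by (1). Since $w$ and $w'$ both sum to one, they are equal.

If $w,w'$ are both interchangeable with $W$ at $v$, then (6) gives $\mathbf{Pool}(w',C(w,v))=v$, so $w=w'$.

For existence, fix $W$ and $v$, and write $C_w=C(w,v)$. Let $Q$ be the convex hull of the compact set $\{\mathbf{Pool}(w',C_w):w,w'\in W\}$. By (7) and (CON),

$$\Gamma=\{(w,u):w\in W,\ u\in\Delta(W,C_w)\}$$

is a closed subset of $W\times Q$. On $\Gamma$, the equation $u=\mathbf{Pool}(\rho(w,u),C_w)$ defines a map $\rho$ into $W$, which is continuous because its graph is closed. Extend it continuously to $W\times Q$, using Tietze's theorem followed by the nearest-point map onto $W$.

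The correspondence $(w,u)\mapsto\{\rho(w,u)\}\times\Delta(W,C_w)$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. There $(w,u)\in\Gamma$ and $u=\mathbf{Pool}(w,C_w)=v$, so $w$ is interchangeable with $W$ at $v$.

*Part 1.* Replace the imprecise members one at a time, using (6).

*Part 2.* Let $(W_k,v^{[k]})\to(W,v)$, and let a subsequence of the points $w^{[k]}=\pi_{W_k}(v^{[k]})$ converge to $w\in W$. We have $v^{[k]}\in\Delta(W_k,C(w^{[k]},v^{[k]}))$, so $v\in\Delta(W,C(w,v))$ by (CON). Hence $w=\pi_W(v)$. The remaining claims follow from (SYM) and (RP).

*Part 3.* Put $w=\pi_W(v)$ and $C=C(w,v)$. Cut $W$ by a hyperplane that misses $w$. By (OR) and (7), $v$ lies in the merged set of $C$ with the piece containing $w$, so $w$ is also the projection into that piece. The set $W'$ is an intersection of countably many closed half-spaces having $w$ in their interiors. Cut by these in turn and apply Part 2.

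*Part 4.* By Part 2, we may first split every atom outside $A$ into two equal halves. Let $w=(u,y)=\pi_{U\times\{y\}}(v)$ and $w'=(u,y')$. We construct precise colleges $C,C'$ that agree on $A$, member by member, and satisfy $\mathbf{Pool}(w,C)=v$ and $\mathbf{Pool}(w',C')=v'$.

For $z>0$ and large $N$, define a positive vector $q$ by

$$\varphi(w_j/v_j)+2N\varphi(q_j/v_j)=(2N+1)\varphi(z),$$

and define $q'$ from $w',v'$ in the same way. These vectors agree on $A$, and they tend to $zv$ and $zv'$ as $N\to\infty$. If $p=1$, take $z=1$. Then $q,q'$ are probability functions, and we use $2N$ copies of each.

If $p\ne1$, the values of $g(\theta)=M_p(1+\theta,1-\theta)$, $0<\theta<1$, cover an open interval with endpoint $1$. Choose $z$ near $1$ so that $z(1-v(A))/(1-zv(A))$ lies in this interval. For large $N$, there is then $\theta$ with

$$g(\theta)=\frac{q(A^c)}{1-q(A)}.$$

Let $q^\pm$ equal $q$ on $A$. On the two halves of each split atom, let it equal $q_j(1\pm\theta)/g(\theta)$ and $q_j(1\mp\theta)/g(\theta)$. Then $q^\pm$ are probability functions and $M_p(q_j^+,q_j^-)=q_j$. Let $C$ consist of $N$ copies of each, and construct $C'$ likewise with the same $z$ and $N$. By (1), these colleges are as required.

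Now $v\in\Delta(U\times\{y\},C)$. By (LP) and (7), some point $\mathbf{Pool}((\tilde u,y'),C')$ of $\Delta(U\times\{y'\},C')$, with $\tilde u\in U$, has the same conditional on $A$ as $v$. Replacing $u$ by $\tilde u$ therefore multiplies the power means of all columns in $A$ by a common factor. Since $M_p$ is strictly increasing and $u,\tilde u$ have the same sum, $\tilde u=u$. Thus $v'\in\Delta(U\times\{y'\},C')$, and $w'$ is the projection of $v'$. □

## 3. Rigidity

We do not yet know that $\pi$ minimizes anything, or how it is related to $p$. We first find a sufficient condition resembling (2), with an unknown function in place of $\varphi_{p-1}$, and then identify that function.

### 3.1. Improving Directions

**Lemma 5.** *There is a strictly increasing $h:(0,\infty)\to\mathbb R$ such that, for all $J$ and all $u,v,w\in\mathbb D^J$,*

$$\sum_j(u_j-w_j)\,h(w_j/v_j)\ge0\quad\Longrightarrow\quad\pi_{[w,u]}(v)=w.\tag{8}$$

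**Proof.** Let $\sum_j\delta_j=0$. Call $\delta$ *improving at* $(w,v)$ if $\pi_{[w,w+\varepsilon\delta]}(v)\ne w$, where $\varepsilon>0$ and $w+\varepsilon\delta\in\mathbb D^J$.

The choice of $\varepsilon$ does not matter. Suppose that the projection is $w$ for $\varepsilon_0$. By obstinacy it is $w$ for smaller $\varepsilon$, and it never lies in $(w,w+\varepsilon_0\delta]$ for larger $\varepsilon$. By continuity it stays at $w$. Continuity also shows that being improving is an open condition on $(w,v,\delta)$. The zero direction is not improving.

*Step 1. A sum of two improving directions at $(w,v)$ is improving.* Suppose that $\delta,\delta'$ are improving and $\delta+\delta'$ is not. Then $\delta'$ is not a positive multiple of $\delta$. Let $T$ be the convex hull of $w$, $w+\varepsilon\delta$ and $w+\varepsilon\delta'$. Let $S$ be its median from $w$ if $T$ is a triangle, and let $S=\{w\}$ otherwise. In both cases $\pi_S(v)=w$, and $S$ cuts $T$ into closed convex pieces $T_1\ni w+\varepsilon\delta$ and $T_2\ni w+\varepsilon\delta'$.

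The sets $(1-\lambda)T_1+\lambda T$, $0\le\lambda\le1$, lie between $T_1$ and $T$. If the projection of $v$ into one of them lay in $S$, obstinacy would make it equal to $w$, and $\delta$ would not be improving. By continuity, $\pi_T(v)\in T_1\setminus S$. Symmetrically, $\pi_T(v)\in T_2\setminus S$, a contradiction.

*Step 2. If $\delta$ is improving at $(w,v)$, then $(\delta,0)$ is improving at $\big(\frac12(w,w'),\frac12(v,v')\big)$ for all $w',v'\in\mathbb D^{J'}$.* Suppose not. Put $U=\frac12[w,w+\varepsilon\delta]$, and let $(x,y)$ be the projection of $\frac12(v,v)$ into $U\times U$. By obstinacy it is also the projection into $U\times\{y\}$, so Lemma 4(4) gives $x=w/2$. By symmetry, $y=w/2$.

By obstinacy, $\frac12(w,w)$ is then the projection into the diagonal of $U\times U$. This diagonal is $[w,w+\varepsilon\delta]$ with every atom halved. Hence $\delta$ is not improving, a contradiction.

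*Step 3.* Let $X$ be the vector space of finitely supported signed measures on $(0,\infty)$ of total mass zero, and write $[x]$ for the unit mass at $x$. Define the *trace* of $(w,v,\delta)$ as $\sum_j\delta_j[w_j/v_j]\in X$. Every element of $X$ is a trace: realize its support on atoms of small probability, and put the remaining probability on one more atom.

We claim that a direction with trace zero is not improving. Suppose otherwise, and group the atoms into classes by the value of $w_j/v_j$. By openness, we may perturb $w,v$, keeping these ratios and the class totals, so that the $v_j$ within each class are in rational proportions. After splitting atoms, they are equal within each class. Permutations within classes then fix $(w,v)$, so they map $\delta$ to improving directions. The sum of all these images is zero, contrary to Step 1.

*Step 4.* Let $P\subseteq X$ be the set of traces of improving directions. It is closed under positive scaling and, by Steps 1 and 2, under addition. By Step 3, $0\notin P$. By Step 2 and openness, if $\mu\in P$ and $\nu\in X$, then $\mu+\varepsilon\nu\in P$ for all small $|\varepsilon|$.

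Also, $[x]-[y]\in P$ whenever $x<y$. To see this, choose $w,v$ with $w_1/v_1=x$ and $w_2/v_2=y$. Move mass of $w$ from atom 2 to atom 1 until the two ratios agree, reaching $w^*$. By Step 3, $\pi_{[w,w^*]}(v)=w^*\ne w$.

Thus $P$ is a nonempty, convex, algebraically open set that misses $0$. By the Hahn–Banach theorem, some linear functional $\ell$ on $X$ is strictly negative on $P$. The function $h(x)=\ell([x]-[1])$ is strictly increasing and satisfies (8). □

### 3.2. Fixed Points

The next lemma ties the projection to the pooling operator. We state it without reference to $\Delta$.

**Lemma 6.** *Let $p\in\mathbb R$, and let $\pi_W(v)\in W$ be any rule satisfying (8) for a strictly increasing $h$. Suppose that, for every anchored college, the fixed points of*

$$v\mapsto\mathbf{Pool}_p(\pi_{W_1}(v),\dots,\pi_{W_n}(v))$$

*form a convex set. Then $h=\gamma\varphi_{p-1}+\gamma'$ for constants $\gamma>0$ and $\gamma'$.*

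**Proof.** Write $\varphi=\varphi_p$. We claim that

$$a\big(h(a)-h(a')\big)+b\big(h(b)-h(b')\big)\ge0\tag{9}$$

whenever $h$ is continuous at $a,a',b,b'$ and $\varphi(a)+\varphi(b)=\varphi(a')+\varphi(b')$. Suppose that (9) fails. We construct an anchored college with two isolated fixed points.

If $p=1$, put $z=1$. Otherwise, take a pair $e$ with $M_p(e)=1\ne M_1(e)$ and a number $z$ strictly between $1$ and $1/M_1(e)$. Extend $(a,b)$ and $(a',b')$ by the same $k$ copies of $x$ and $k$ copies of $y$, so that the resulting tuples $r,r'$ of length $n=2k+2$ satisfy $M_p(r)=M_p(r')=z$. For large $k$, the admissible $(x,y)$ form a strictly decreasing curve. Since $h$ has only countably many discontinuities, we may choose $x,y$ to be continuity points.

Form a cyclic college with $K=n$ from $r^1=r$ and $r^2=r'$, with weights $\omega,\omega'$. If $p\ne1$, take these weights small and add the tuple $(z,\dots,z)$ and a repetition of $ze$. In either case, (5) can be met with $\omega'/\omega$ as small as we wish.

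Let $v,w^{(1)},\dots,w^{(n)}$ be the resulting probability functions. Obtain $\bar v,\bar w^{(1)},\dots,\bar w^{(n)}$ by exchanging the atoms $(1,k)$ and $(2,k)$ for every $k$. For each expert $i$,

$$\sum_j(\bar w^{(i)}_j-w^{(i)}_j)\,h(w^{(i)}_j/v_j)=-\frac1n\sum_{k=1}^n(\omega r_k-\omega'r'_k)\big(h(r_k)-h(r_k')\big).$$

Since (9) fails, this is positive when $\omega'/\omega$ is small. By symmetry, the same holds with barred and unbarred letters exchanged.

Put $W_i=[w^{(i)},\bar w^{(i)}]$ and $E=(W_1,\dots,W_n)$. The function $h$ is continuous at every ratio with a nonzero coefficient in these sums. By (8), there are therefore neighborhoods $O$ of $v$ and $\bar O$ of $\bar v$ on which $\pi_{W_i}$ is constantly $w^{(i)}$ and $\bar w^{(i)}$, respectively. They are disjoint, as $w^{(i)}\ne\bar w^{(i)}$.

The points $\mathbf{Pool}_p\big((w^{(1)},\dots,w^{(n)})^N,t\big)$ tend to $v$. Hence, for large $N$, the anchored college $(E^N,t)$ has exactly one fixed point in $O$. Likewise, it has exactly one in $\bar O$. This contradicts convexity and proves (9).

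Inequality (9) resembles the defining inequality of a proper scoring rule [19], and it determines $h$ in a similar way. Put $\psi=\varphi^{-1}$ and $H(\xi)=h(\psi(\xi))$. For $d>0$, (9) gives

$$\psi(\eta)\big(H(\eta+d)-H(\eta)\big)\le\psi(\xi+d)\big(H(\xi+d)-H(\xi)\big)\tag{10}$$

whenever $H$ is continuous at the four points involved.

Fix a point $\xi$ where the monotone function $H$ is differentiable. The right-hand side is then $O(d)$. On every compact interval, we thus have $H(\eta+d)-H(\eta)\le Bd$, with a constant $B$, for a dense set of pairs $(\eta,d)$ with $d$ small. Monotonicity extends the bound to all such pairs. So $H$ is locally Lipschitz, and (10) holds without exception.

Dividing (10) by $d$ and letting $d\to0$ gives $\psi(\eta)H'(\eta)\le\psi(\xi)H'(\xi)$ at any two points of differentiability. Hence $\psi H'$ equals a constant $\gamma$ almost everywhere, that is, $h'(x)=\gamma x^{p-2}$. Integration gives the result, and $\gamma>0$ because $h$ is strictly increasing. □

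**Theorem 1** (Characterization Theorem for Regular Operators)**.** *A merging operator is regular if and only if, for some $p\in\mathbb R$, it coincides with $\Theta_p$ on all anchored colleges. The number $p$ is unique.*

**Proof.** Sufficiency follows from Lemma 1. Let $\Delta$ be regular, and take $p$ and $\pi$ from Lemmas 3 and 4. By Lemma 4(1), the fixed-point sets of anchored colleges are values of $\Delta$, so they are convex. By Lemmas 5 and 6, (8) holds with $h=\varphi_{p-1}$.

Put $w=\pi_W(v)$ and $w^*=\pi^p_W(v)$. By (2) and (8), $\pi_{[w^*,w]}(v)=w^*$. By obstinacy, $\pi_{[w^*,w]}(v)=w$. Hence $\pi=\pi^p$, and Lemma 4(1) and (3) give $\Delta=\Theta_p$ on anchored colleges. Finally, $\Delta$ determines $m=M_p$, and hence $p$. □

Adamčík [5, Section 2.3] asks which combinations of projections and pooling operators yield merging operators that respect jointly consistent knowledge. Lemma 6 answers this for power means and Csiszár divergences.

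**Corollary 1.** *Let $f$ be strictly convex and differentiable on $(0,\infty)$. Combine $\mathbf{Pool}_p$ with the projection that minimizes $\sum_jv_jf(w_j/v_j)$ over $w\in W$. The fixed-point sets define a merging operator if and only if $f'=\gamma\varphi_{p-1}+\gamma'$ with $\gamma>0$. That operator is then $\Theta_p$.*

**Proof.** The projection satisfies (8) with $h=f'$, so Lemma 6 gives necessity. Sufficiency follows from (2) and (3). □

In particular, neither the KL-projection with **LogOp** nor the conjugated KL-projection with **LinOp** defines a merging operator in this way.

## 4. Applications

### 4.1. Merging Operators and Inference Processes

We can now pass from anchored colleges to all colleges.

**Theorem 2.** *A merging operator satisfies (SYM), (AP), (DP), (CON), (OR), (LP) and (RP) for all colleges if and only if it is $\Theta_p$ for some $p\in\mathbb R$.*

**Proof.** Sufficiency is in Lemma 1. Conversely, take $p$ from Theorem 1. Rule (4) now holds for all colleges, both for $\Delta$ and for $\Theta_p$. Since $\Delta(v)=\Theta_p(v)=\{v\}$,

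$$v\in\Delta(E)\iff v\in\Delta(E,v)\iff v\in\Theta_p(E,v)\iff v\in\Theta_p(E).\qquad\square$$

Note that $\Theta_p(E)=\bigcap_iW_i$ whenever this intersection is nonempty. The consistency principle of [5,10] is therefore a consequence of the seven principles.

**Theorem 3.** *A merging operator is regular and satisfies (SP) and (CHP) if and only if it is $\mathbf S_p$ for some $p\in\mathbb R$.*

**Proof.** Sufficiency is in Lemma 1. Conversely, the colleges $(E^N,t)$ are anchored, so Theorem 1 and Lemma 1 give

$$\Delta(E)=\lim_N\Delta(E^N,t)=\lim_N\mathbf S_p(E^N,t)=\mathbf S_p(E).\qquad\square$$

Either of the following principles, which concern only precise colleges, determines the parameter.

**(IP) Independence.** Let the atoms be the four combinations of two events. If all experts are precise and regard the two events as independent, then so does the result.

**(UP) Unanimity.** If all experts are precise and give an event the same probability, then so does the result.

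**Theorem 4** (Characterization Theorem for **SEP** and **coSEP**)**.** *A regular operator satisfies (IP) exactly when its parameter is $p=0$, and (UP) exactly when $p=1$. Among regular operators satisfying (SP) and (CHP):*

1. ***SEP** is the only one that satisfies (IP);*
2. ***SEP** is the only one that selects the most entropic point whenever there is a single expert;*
3. ***coSEP** is the only one that satisfies (UP).*

**Proof.** Clearly **LogOp** satisfies (IP) and **LinOp** satisfies (UP). Recall that $M_p(r)$ is strictly increasing in $p$ for nonconstant $r$.

Both experts $\frac19(4,2,2,1)$ and $\frac19(1,2,2,4)$ regard the two events as independent. Their pool does so only if $M_p(4,1)=2$, that is, $p=0$. Both experts $\frac16(1,2,3)$ and $\frac16(2,1,3)$ give the third atom probability $\frac12$. Their pool does so only if $M_p(1,2)=\frac32$, that is, $p=1$. Parts 1 and 3 now follow from Theorem 3.

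For Part 2, $\mathbf S_0(W)$ is the most entropic point of $W$ by definition. Let $p\neq0$. Take $v\in\mathbb D^3$ with distinct coordinates and $\delta\ne0$ with $\sum_j\delta_j=\sum_j\delta_j\log v_j=0$. Then $v$ is the most entropic point of $W=[v-\varepsilon\delta,v+\varepsilon\delta]$. If $\mathbf S_p(W)=v$, then also $\sum_j\delta_jv_j^{-p}=0$. The three points $(\log v_j,v_j^{-p})$ would then be collinear, although they lie on a strictly convex curve. □

Table 1 summarizes the classification.

**Table 1.** All operators satisfying the given principles.

| Principles | All solutions | With (IP) | With (UP) |
|---|---|---|---|
| The seven principles for all colleges | $\Theta_p$, $p\in\mathbb R$ | social entropy operator | linear entropy operator |
| The seven principles for anchored colleges, (SP), (CHP) | $\mathbf S_p$, $p\in\mathbb R$ | **SEP** | **coSEP** |

### 4.2. Zero Probabilities

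Wilmers defines **SEP** also for closed convex subsets of the closed simplex, provided that some atom is ruled out by no expert. It is again the most entropic minimizer of $L_E(v)=\sum_i\min_{w\in W_i}\mathrm{KL}(v\|w)$. Our characterization extends to this domain.

**Theorem 5.** *On this larger domain, **SEP** is the only single-valued extension $\Delta$ of $\mathbf S_0$ that satisfies (CHP) and for which $E\mapsto\Delta(E,t)$ is continuous.*

**Proof.** Put $Z=\sum_j\prod_i(w_j^{(i)})^{1/n}$. When $Z>0$,

$$\sum_i\mathrm{KL}(v\|w^{(i)})=n\,\mathrm{KL}\big(v\,\|\,\mathbf{LogOp}(w^{(1)},\dots,w^{(n)})\big)-n\log Z,$$

and when $Z=0$ the left-hand side is infinite. The continuous function $Z$ has a positive maximum on $\prod_iW_i$, by the assumption on the college. Hence the minimizers of $L_E$ are the logarithmic pools of the tuples maximizing $Z$, and this correspondence has a closed graph. If $t$ is a member of the college, the minimizer is unique by strict convexity. So $\mathbf{SEP}(E,t)$ is continuous in $E$.

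The proof of (CHP) in Lemma 1 applies on the closed simplex, because $L_E$ is lower semicontinuous and $\mathrm{KL}(\cdot\|t)$ is continuous there.

Now let $\Delta$ be any extension with the two properties. Approximating each $W_i$ by $(1-\varepsilon)W_i+\varepsilon t$ gives $\Delta(E^N,t)=\mathbf{SEP}(E^N,t)$ for all $N$. By (CHP), $\Delta(E)=\mathbf{SEP}(E)$. □

We have treated only equally weighted experts, and we do not claim that the seven principles are logically independent. The chairman principle is used only to pass from anchored colleges to arbitrary ones. Whether it can be replaced by principles involving no limit remains open.
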